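\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{trace}
\newcommand{\Ev}{\mathcal{E}_v}
\newcommand{\Ep}{\mathcal{E}_p}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{A Short Proof of Supermodularity\\ in Bilinear Dynamical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a continuous-time bilinear network in which each attacked edge
is driven by its own multiplicative disturbance. De Oliveira, Siami and
Sontag proved that the squared $\mathcal H_2$-norm of such a network is a
monotone and supermodular function of the set of attacked edges, provided
that the norm is properly defined for every subset of the vulnerable edges.
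We prove this theorem, under the same hypothesis, in one paragraph. The
squared norm is a sum of non-negative energies, one for each finite sequence
of attacked edges. The cost of attacking one more edge is therefore the
total energy of the sequences that contain it, and this can only grow when
further edges are attacked. The proof uses no auxiliary lemmas, no matrix
inequalities and no structure of the system matrices.
\end{abstract}

\section{Introduction}

Networks of interacting agents can be disrupted through their links as well
as through the agents themselves. A disturbance at a node adds a term to the
dynamics, whereas a disturbance on an edge multiplies the state, and so
turns a linear network into a bilinear one. A designer who can shield only a
few edges needs to know how the effects of several edge attacks combine.

For linear networks, the $\mathcal H_2$-norm is a standard measure of the
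amplification of disturbances \cite{bamieh}. The use of set-function
properties of Gramian-based metrics to guide network design was developed in
\cite{summers}, although not every natural metric has such properties: in
\cite{olshevsky} it was shown that the average control energy need not be
supermodular. For discrete-time bilinear networks, an increasing returns
property of the Gramian with respect to the set of actuators is given in
\cite[Theorem~3]{zhao}, by cancelling terms among four Gramians, order by
order.

For continuous-time bilinear networks, de Oliveira, Siami and Sontag
\cite[Theorem~6]{source} showed that the squared $\mathcal H_2$-norm, when
properly defined for all subsets of the vulnerable edges, is monotone and
supermodular in the set of attacked edges. Their proof has three lemmas. The
first splits each term of the Gramian of a union of two edge sets into two
parts and a remainder, and shows by induction that the remainder is positive
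semidefinite. The second sums these splittings. The third introduces a
remainder of the remainder, and shows by another induction that the first
remainder is monotone.

Closest to the present argument is an earlier version of that work
\cite[Theorem~2]{early}, which treats elementary coupling matrices under a
bound on their norms. There the authors compute the Gramian entry by entry
as a sum over tuples of edges, and read off monotonicity from the signs of
the terms. For supermodularity they list the mixed terms according to the
positions held by the new edge, compare one family of terms, and observe
that the others are similar. This is done first for one attacked node and
then for several.\footnote{Our comparisons refer to the two preprint
versions \cite{source,early}. We have not consulted the text of the journal
version \cite{journal}.}

In this paper we keep the expansion over tuples, but we neither evaluate its
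terms nor sort them. It is enough to know that each term is non-negative and
does not depend on the attacked set. One subtraction then gives both
assertions of the theorem, for arbitrary coupling matrices and any number of
attacked nodes. The combinatorial principle behind this step is classical.
It underlies the totally monotone capacities of Choquet \cite{choquet} and
the belief functions of Shafer \cite{shafer}, and it was applied to closed
walks in a graph in \cite{deka}. Our contribution is only the observation
that it proves the full theorem of \cite{source} directly from the Gramian
series.

The remaining sections are arranged as follows: Section~\ref{sec:prelim}
introduces the networks and their Volterra kernels;
Section~\ref{sec:theory} recalls the $\mathcal H_2$-norm, states the theorem
and works out an example; Section~\ref{sec:strategy} interprets the proof
for edge protection; and Section~\ref{sec:conclusions} concludes. The
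complete proof is the single paragraph of the Appendix.

\section{Preliminary Definitions}
\label{sec:prelim}

\subsection{Notations and Assumptions}

We write $\mathbb R_+$ for the non-negative reals, $e_i$ for the $i$-th
coordinate vector, and $E_{ij}=e_ie_j^\top$. For a finite set $\cS$, we
denote by $\cS^q$ the set of sequences $\sigma=(k_1,\dots,k_q)$ with entries
in $\cS$, repetitions allowed, and we put $\cS^*=\bigcup_{q\ge0}\cS^q$. The
set $\cS^0$ consists of the empty sequence, also when $\cS=\emptyset$.

A real function $\rho$ on the subsets of a finite set $\Ev$ is
\emph{monotone} if adding an element never decreases it. It is
\emph{supermodular} if
\begin{equation}
\label{eq:super}
\rho(\mathcal A\cup\{f\})-\rho(\mathcal A)\le
\rho(\mathcal B\cup\{f\})-\rho(\mathcal B)
\end{equation}
whenever $f\in\Ev$ and
$\mathcal A\subseteq\mathcal B\subseteq\Ev\setminus\{f\}$. It is
\emph{submodular} if $-\rho$ is supermodular.

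\subsection{Bilinear Dynamical Networks}

\begin{definition}[Family of Bilinear Networks]
\label{def:family}
Fix a finite set $\Ev$ of vulnerable edges, a drift matrix
$N_0\in\mathbb R^{n\times n}$, an input matrix
$B\in\mathbb R^{n\times m}$, and a coupling matrix
$N_k\in\mathbb R^{n\times n}$ for each $k\in\Ev$. The network with attacked
edge set $\cS\subseteq\Ev$ is
\begin{equation}
\label{eq:dyn}
\Sigma(\cS):\quad
\dot x=\Big(N_0+\sum_{k\in\cS}\eta_k(t)N_k\Big)x+Bv(t),
\end{equation}
where $v$ is the additive disturbance and the $\eta_k$ are separate
multiplicative disturbances.
\end{definition}

The families of bilinear digraphs in \cite{source} are of this form. There
$N_0$ is built from the weighted graph, the columns of $B$ are the vectors
$e_i$ of the attacked nodes, and the edge $k=(i,j)$ has $N_k=E_{ji}$, or
$N_k=E_{ij}+E_{ji}$ if it is undirected. We use none of this structure.

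\subsection{The Volterra Kernels}

\begin{definition}[Kernel and Energy]
The \emph{kernel} of a sequence $\sigma=(k_1,\dots,k_q)\in\Ev^*$ is
\begin{equation}
\label{eq:kernel}
h_\sigma(t_0,\dots,t_q)=
\rme^{N_0t_q}N_{k_q}\cdots\rme^{N_0t_1}N_{k_1}\rme^{N_0t_0}B,
\end{equation}
which is $\rme^{N_0t_0}B$ for the empty sequence. Its \emph{energy} is
\begin{equation}
\label{eq:energy}
c_\sigma=\int_{\mathbb R_+^{q+1}}\tr\big(h_\sigma h_\sigma^\top\big)\,
dt_0\cdots dt_q\ \in[0,\infty].
\end{equation}
\end{definition}

The kernel $h_\sigma$ describes a signal that enters through $B$ and is then
relayed by the disturbances on $k_1,\dots,k_q$, in that order. Notice that
no attacked set appears in \eqref{eq:kernel} or \eqref{eq:energy}.

\section{$\mathcal H_2$-Based Performance Measure and Its Properties}
\label{sec:theory}

\subsection{$\mathcal H_2$-Norm of Bilinear Systems}

We work with the Gramian form of the norm \cite{zhang}, which is also the
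starting point of the proof in \cite{source}.

\begin{definition}[$\mathcal H_2$-Norm]
\label{def:norm}
For $\cS\subseteq\Ev$, let $G_0=\rme^{N_0t_0}BB^\top\rme^{N_0^\top t_0}$
and, for $q\ge1$,
\begin{equation}
\label{eq:rec}
G_q=\sum_{k\in\cS}\rme^{N_0t_q}N_k\,G_{q-1}\,N_k^\top\rme^{N_0^\top t_q}.
\end{equation}
The \emph{reachability Gramian} of $\Sigma(\cS)$ is
\begin{equation}
\label{eq:gram}
P(\cS)=\sum_{q=0}^\infty\int_{\mathbb R_+^{q+1}}G_q\,dt_0\cdots dt_q .
\end{equation}
The $\mathcal H_2$-norm of $\Sigma(\cS)$ is \emph{properly defined} if the
integrals and the series in \eqref{eq:gram} converge, and its square is then
\begin{equation}
\rho_\Sigma(\cS)=\|\Sigma(\cS)\|_{\mathcal H_2}^2=\tr P(\cS).
\end{equation}
\end{definition}

Our $G_q$ is the matrix $P_{q+1}P_{q+1}^\top$ of \cite{source}. Sufficient
conditions for convergence are discussed in \cite{zhang,source}, but neither
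the theorem nor our proof depends on them.

\subsection{Supermodularity of the $\mathcal H_2$-Norm}

\begin{theorem}[{\cite[Theorem~6]{source}}]
\label{thm:main}
Consider a family of bilinear networks as in Definition~\ref{def:family}.
If the $\mathcal H_2$-norm of $\Sigma(\cS)$ is properly defined for all
$\cS\subseteq\Ev$, then $\rho_\Sigma:2^{\Ev}\to\mathbb R_+$ is monotone and
supermodular.
\end{theorem}

The proof is given in the Appendix. It shows that $\rho_\Sigma(\cS)$ is the
total energy of the sequences in $\cS^*$, so the synergy between two edges
comes from the sequences that contain both.

To see this in a small case, take two nodes with
\[
N_0=-aI,\quad B=e_1,\quad N_\alpha=E_{21},\quad N_\beta=E_{12},
\]
where $a>0$ and $\Ev=\{\alpha,\beta\}$. The kernel $h_\sigma$ is nonzero
exactly when $\sigma$ is an initial segment of
$\alpha,\beta,\alpha,\beta,\dots$, and the segment of length $q$ has energy
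$r^{q+1}$, where $r=1/(2a)$. The hypothesis of Theorem~\ref{thm:main} thus
holds exactly when $r<1$, and then
\begin{gather*}
\rho_\Sigma(\emptyset)=\rho_\Sigma(\{\beta\})=r,\qquad
\rho_\Sigma(\{\alpha\})=r+r^2,\\
\rho_\Sigma(\{\alpha,\beta\})=r+r^2+r^3+\cdots.
\end{gather*}
An attack on $\beta$ costs nothing by itself. Once $\alpha$ is attacked, it
costs $r^3/(1-r)$, the energy of the segments of length at least two.

\begin{remark}
The norm can also be written in the frequency domain. For Hurwitz $N_0$,
Plancherel's theorem shows that this replaces each $c_\sigma$ by itself
times a power of $2\pi$ that depends only on the length of $\sigma$ and on
the normalization. The proof is unaffected.

It does matter that kernels of different sequences are squared separately,
as they are in the Gramian. The kernel formula in
\cite[Definition~4]{source}, read literally, adds them first, which would
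model one disturbance shared by all edges. The theorem is false under that
reading. Indeed, let $n=3$, $N_0=-I-E_{21}$, $B=e_1$, $N_\alpha=E_{31}$ and
$N_\beta=E_{32}$. Then $h_\alpha=\rme^{-t_0-t_1}e_3$,
$h_\beta=-t_0h_\alpha$, and all longer sequences have zero kernel. The
energy of $h_\alpha$ is $1/4$, while that of $h_\alpha+h_\beta$ is $1/8$, so
monotonicity would fail.
\end{remark}

\section{Edge Protection}
\label{sec:strategy}

Assume the hypothesis of Theorem~\ref{thm:main}, and suppose that every
unprotected vulnerable edge is attacked. By \eqref{eq:sum} below, protecting
a set $\Ep\subseteq\Ev$ lowers the squared norm by
\begin{equation}
g(\Ep)=\rho_\Sigma(\Ev)-\rho_\Sigma(\Ev\setminus\Ep)
=\sum_{\substack{\sigma\in\Ev^*\\ \sigma\text{ meets }\Ep}}c_\sigma .
\end{equation}
Edge protection is therefore a weighted coverage problem, in which an edge
covers the sequences that contain it.

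In particular, $g$ is monotone and submodular, with $g(\emptyset)=0$. For
any such function and any budget $1\le\ell\le|\Ev|$, adding an element of
largest marginal gain $\ell$ times yields at least $1-1/\rme$ times the
maximum over sets of size at most $\ell$ \cite{nemhauser}. This standard
guarantee applies to the reduction $g$, not to the norm that remains after
protection.

\section{Conclusions and Future Works}
\label{sec:conclusions}

We gave a one-paragraph proof that the squared $\mathcal H_2$-norm of a
bilinear network, when properly defined for all subsets of the vulnerable
edges, is monotone and supermodular. Both properties are read from one
formula for the cost of an additional edge, which replaces the three lemmas
of \cite{source} and the enumeration of mixed terms in \cite{early}. The
argument relies on the linearity of the trace, and it leaves aside nonlinear
functions of the Gramian, such as its determinant.

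\section*{Appendix}
\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\cS\subseteq\Ev$. Multiplying out \eqref{eq:rec} gives
$G_q=\sum_{\sigma\in\cS^q}h_\sigma h_\sigma^\top$, so taking traces in
\eqref{eq:gram} gives
\begin{equation}
\label{eq:sum}
\rho_\Sigma(\cS)=\sum_{\sigma\in\cS^*}c_\sigma .
\end{equation}
The sum is finite by hypothesis, and its terms are non-negative and do not
depend on $\cS$. Hence, for $f\in\Ev\setminus\cS$,
\begin{equation}
\label{eq:gain}
\rho_\Sigma(\cS\cup\{f\})-\rho_\Sigma(\cS)
=\sum_{\substack{\sigma\in(\cS\cup\{f\})^*\\ f\text{ occurs in }\sigma}}
c_\sigma .
\end{equation}
The right-hand side is non-negative, so $\rho_\Sigma$ is monotone. Enlarging
$\cS$ within $\Ev\setminus\{f\}$ only adds terms to it, so
\eqref{eq:super} holds and $\rho_\Sigma$ is supermodular.
\end{proof}

\end{document}
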